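# Nearly Optimal Real-Time Solution of Random Sliding-Tile Puzzles

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*We ask how much solution quality is lost when the $n\times n$ sliding-tile puzzle is solved with constant computation per move. We give a randomized real-time algorithm, specific to the puzzle, whose solution to a uniformly random solvable instance exceeds Manhattan Distance by $O(n^2\log^2 n)$ moves with high probability. On such an instance every solution exceeds it by $\Omega(n^2)$, again with high probability. This determines the typical error of the heuristic up to logarithmic factors. A second, deterministic real-time algorithm solves every solvable instance in $n^3+O(n^2\log n)$ moves, and some instances require $n^3-O(n)$. Finally, we analyze a memoryless variant of minimin lookahead that uses a rescaled Manhattan Distance. A horizon of order $n$ is necessary and sufficient for it to solve every solvable instance, and a horizon growing faster than $n^2$ makes it asymptotically optimal on almost all of them.*

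## 1. Introduction

A real-time problem solver has a fixed amount of computation for each move. Korf [1] introduced this setting for single-agent search, with the aim of finding acceptable solutions to problems too large to solve optimally. He tested his algorithms on random sliding-tile puzzles. With a horizon of 25 moves they solved the Twenty-four Puzzle in 433 moves on average, against an estimated optimum of about 100.

These experiments raise three questions about larger boards. How close is the heuristic to the optimal solution length? How close can a real-time solver come? And how far must a lookahead search see?

### 1.1. Sliding-tile puzzles

The board consists of the cells $(x,y)$ with $0\le x,y<n$. It holds $n^2-1$ numbered tiles and a blank, and a move slides an adjacent tile into the blank. The goal cell of the blank is $(0,0)$, which we call *home*. Half of all states are solvable. Among those with the blank at home, the solvable ones are the even permutations [2]. A *random instance* is a uniformly chosen solvable state.

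Distances are measured along the grid. The Manhattan Distance $h$ of a state is the sum of the distances of the tiles from their goals, and $h^*$ is the optimal solution length. A unit step of a tile is *good* if it approaches the tile's goal and *bad* otherwise. The length of any solution is $h$ plus twice the number of its bad steps. Always $h\le 2n^3$, and the mean of $h$ on random instances is $\frac23n^3-O(n)$.

### 1.2. Previous work

Computing $h^*$ is NP-hard [3, 4], and Ratner and Warmuth [3] gave a constant-factor approximation. Parberry [5] gave a real-time algorithm that uses at most $5n^3$ moves, and Utsunomiya and Asahiro [6] improved its second-order term. Parberry [7] also obtained $\frac83n^3+O(n^2)$ expected moves on random instances.

The closest result is due to Zhong [8], whose additive approximation algorithm gives $h^*\le h+O(n^{2.75})$. This fixes the leading terms of the mean and the maximum of $h^*$ at $\frac23n^3$ and $n^3$.

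On the search side, Finkelstein and Markovitch [9] solve boards of every size by hill-climbing with learned macros. Their evaluation function prescribes an order for placing the tiles, which Manhattan Distance does not.

### 1.3. Results

Section 3 shows that, with high probability, a random instance satisfies
$$h+\Omega(n^2)\;\le\; h^*\;\le\; h+O(n^2\log^2 n).$$
Section 4 shows that every solvable instance has $h^*\le n^3+O(n^2\log n)$. Section 5 attains both upper bounds with constant time per move. These algorithms use the structure of the puzzle and may read the whole board. Section 6 turns to lookahead guided by Manhattan Distance alone.

Throughout, $n$ is sufficiently large. *With high probability* means with failure probability $n^{-\Omega(\log n)}$. Time is measured on a random-access machine with $O(\log n)$-bit words that can draw a uniform cell in one step.

We use two standard inequalities [10, 11].

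- A binomial variable of mean $\mu$ deviates from $\mu$ by at least $t$ with probability at most $2e^{-t^2/(2\mu+t)}$.
- If a function of a uniform permutation of $m$ objects changes by at most $c$ under any transposition, it deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(2c^2m)}$.

The second shows that $h=\Theta(n^3)$ with high probability.

## 2. Planning without the Blank

Pushing one tile across the board wastes a constant fraction of the moves, since the blank must keep going around it. Sending the blank around a long cycle wastes almost nothing if every tile on the cycle moves toward its goal. We first show that such cycles can be planned without regard to the position of the blank.

Call a cell *spare* if both its coordinates are 2 or 3 modulo 4. Two horizontally adjacent spare cells form a *spare pair*, and to *flip* the pair is to exchange its tiles. Every cell is within constant distance of a spare pair.

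A *plan* is a sequence of operations on a state with the blank at home. There are two kinds.

- A *swap* exchanges two adjacent tiles.
- A *rotation* advances every tile one step around a simple cycle of cells that avoids home and all spare cells.

Both are odd permutations, since cycles in a grid have even length. The *size* of a plan is its number of operations. Its *length* is the total number of steps made by tiles.

Two tiles at distance $r$ can be *exchanged*, with all others restored, by at most $2r$ swaps along a shortest path. To send the tiles in cells $c_1,\dots,c_k$ to $c_2,\dots,c_k,c_1$, exchange $c_{k-1}$ with $c_k$, then $c_{k-2}$ with $c_{k-1}$, and so on. Thus a rearrangement whose displacements sum to $D$ has a plan of at most $2D$ swaps. We call this method *cleanup*.

The first lemma is the usual conjugation argument (see, for example, [12]).

**Lemma 1.** *Any three tiles within distance $r$ of the blank can be permuted cyclically in $O(r)$ moves, leaving everything else in place.*

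**Proof.** Take a square of side $O(r)$, and at least 6, containing the tiles and the blank. Bring the tiles in turn to the first three cells of its bottom row. Once the blank is beside a tile, each step of that tile costs $O(1)$ moves, with the blank going around it and avoiding the tiles already placed. Then bring the blank into the same $3\times3$ corner. The required cycle is even, so it can be performed within that corner in $O(1)$ moves. Finally, undo the preparatory moves. □

The next proof reorders cycles in the manner of Wilson's cycle popping [13].

**Lemma 2.** *Suppose that a plan has length $L$ and size $m$, and that the cells it touches lie in a connected set of $T$ cells containing home. Then its final state can be reached in $L+O(m+T)$ moves, except that one spare pair is flipped if $m$ is odd. The moves can be computed in time $O(L+m+n^2)$.*

**Proof.** We maintain a simple path from home to the blank, called the *trail*. The *virtual state* is the state that would result from moving the blank back along the trail. Extending or retracting the trail takes one move and does not change the virtual state. Every tile is within one step of its virtual position. By Lemma 1, an even permutation of boundedly many tiles near the blank can therefore be applied to the virtual state in $O(1)$ moves.

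The virtual state will always equal the result of the operations performed so far, up to a recorded set of flips. To perform a swap near the blank, exchange the two intended tiles and flip a nearby spare pair. Together these form an even permutation.

To perform a rotation, suppose that the trail ends with its cells $c_0,\dots,c_{k-1}$, listed against the direction of rotation. Move the blank to $c_0$ and cut the trail back to $c_0$. The change in the virtual state is the desired rotation, except that the contents of $c_0$ and $c_{k-1}$ are exchanged. Correct this and flip a nearby spare pair. Earlier flips do not interfere, since rotations avoid spare cells.

It remains to order the operations. Number them as in the plan. We define a recursive procedure Run$(i)$, which is called only when two conditions hold:

- Operation $i$ meets the trail exactly in its last cell.
- No unperformed operation numbered below $i$ touches the trail.

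The procedure extends the trail through the other cells of operation $i$, against the direction of rotation. On reaching a cell, it repeatedly calls Run$(j)$ for the earliest unperformed $j<i$ touching that cell, until there is none. Both conditions hold for these calls, because all other cells of the trail have been cleared of operations below $i$. After its last cell, the procedure performs operation $i$ and returns the trail to its original extent.

At the top level, traverse a spanning tree of the $T$ cells depth first, using the tree path as the trail. At each new cell, run the earliest unperformed operation touching it until none remains. Operations that share a cell are performed in their original order, so their product is unchanged. Each costs its length plus $O(1)$ moves, and the traversal costs $O(T)$.

To remove the flips, traverse the tree again. Match the flipped pairs consecutively, in the order in which the traversal passes near them, and undo them two at a time by Lemma 1. This costs $O(m+T)$. One flip remains exactly when $m$ is odd. Keeping a list of operations for each cell gives the time bound. □

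## 3. Random Instances

### 3.1. A lower bound

Manhattan Distance ignores interference between tiles, such as the linear conflicts of [14]. A different, local kind of interference affects a constant fraction of the board.

**Theorem 1.** *With high probability, a random instance has $h^*\ge h+\Omega(n^2)$.*

**Proof.** Divide the board into nine nearly equal parts, and choose $\Omega(n^2)$ disjoint $2\times2$ squares in the middle part. Call a square *locked* if each of its four cells holds a tile whose goal lies in the diagonally opposite corner part. For example, its upper left tile must belong in the lower right part.

All four tiles of a locked square must eventually move. The first to move must leave the square, and that step is bad. Distinct squares give distinct bad steps.

In a uniform arrangement of the tiles and the blank, each square is locked with probability bounded away from zero. A transposition changes the number of locked squares by at most two. Hence this number is $\Omega(n^2)$ except with probability $e^{-\Omega(n^2)}$. Conditioning on solvability at most doubles that probability. □

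### 3.2. Independent targets

For the upper bound, first move the blank home along a fixed shortest path. This takes $O(n)$ moves and leaves a uniform even permutation. We analyze a uniform permutation of either parity, again at the cost of a factor of two in the failure probability.

Let $\ell=\lceil\log_2n\rceil$. Choose $J$ so that $b_0=n/2^J$ lies in $[\ell,2\ell)$, and put $b_j=2^jb_0$. At *level* $j$, where $0\le j\le J$, cut each axis at the points $\lfloor ib_j\rfloor$. This divides the board into horizontal *strips*, and each strip into nearly square *blocks*. The divisions at different levels are nested.

We replace the goals by independent points, using a dyadic matching of the kind familiar from [15]. Draw $n^2-1$ independent uniform cells, and match them to the goal cells level by level, forming as many new pairs as possible within each block. With high probability, the numbers of draws and goals in every level-$j$ block differ by $O(\ell b_j)$. The total distance between matched points is then
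$$O(n^2b_0)+\sum_{j<J}(n/b_j)^2\cdot O(\ell b_j)\cdot O(b_{j+1})=O(n^2\log^2n).\tag{1}$$

The *target* of a tile is the draw matched to its goal. Given the draws, their assignment to starting cells is a uniform bijection. Thus the targets, indexed by starting cell, are independent and uniform. By (1), the total distance to the targets differs from $h$ by $O(n^2\log^2n)$ in every state.

### 3.3. Conveyors

The plan has a horizontal phase and a vertical phase. The horizontal phase carries tiles to their target columns on two-lane conveyors. A conveyor is efficient only while it is full of tiles that need to move. As such tiles become scarce, we use fewer conveyors and draw on larger areas.

The phase has rounds $j=0,\dots,J$. In round $j$ we *run* each level-$j$ strip, in a fixed order. Its lanes are two adjacent rows that contain neither home nor a spare cell. One lane is eastbound and the other westbound.

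Each tile is *unread*, *riding*, *waiting*, or *done*. Initially all are unread, which means that their target columns have not been examined. Unread and waiting tiles are *available*. Choices left open below are made by a fixed rule that uses only positions and information already read.

To *fill* a lane cell, exchange its tile with an available tile in the same level-$j$ block, possibly itself. The chosen tile *boards* and becomes a rider. If it was unread, its target column is now read.

A run begins by filling all $2n$ lane cells. It then repeats the following step.

- If some rider is in its target column, declare it done and immediately refill its cell.
- Otherwise, let each rider point to the next cell of its lane if that leads toward its target column, and across to the other lane if not. Every lane cell now points to another, so the pointers contain a cycle. Rotate it, treating a cycle of length two as a swap.

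The run stops as soon as exactly $f=\lfloor \ell n/4\rfloor$ tiles of the strip remain unread. Its remaining riders, the *final riders*, become waiting tiles. Tiles never leave their current strip. Each run after round 0 therefore starts with $2f$ unread tiles and reads exactly $f$ of them.

Boarding becomes more expensive in later rounds, so waiting tiles must not accumulate. One more rule prevents this. Whenever a tile is read, consider the block of the current strip that contains its target column. If that block has a waiting tile without a *partner*, the newly read tile becomes the partner of one such tile. When the partner is done, its waiting tile is the one chosen to board. A tile that boards for any reason gives up its partner.

This choice is always legal. A waiting tile is moved only by exchanges within blocks, and blocks are nested. It is therefore still in the block where its partner finishes.

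### 3.4. Efficiency of the conveyors

**Lemma 3.** *With high probability, every fill in the horizontal phase finds an available tile, and the following are all $O(n^2\log^2n)$: the size of the plan, the number of steps that move a tile away from its target, and the final total horizontal distance to the targets.*

**Proof.** Let $B$ be a level-$j$ block of width $w$ in a strip $S$, and let $|B|$ and $|S|$ count their tiles. We claim that, with high probability, every block satisfies the following.

(a) Of the tiles of $S$ read in rounds $0,\dots,j$, at most $|B|-2w-1$ have target columns meeting $B$.

(b) If $j\ge1$, at least $4w$ of the tiles of $S$ read in round $j$ have target columns meeting $B$.

We may generate the target columns in the order in which they are read, from a sequence of independent uniform columns. Each run reads a predetermined number of them. Thus (a) and (b) concern fixed sets of positions in that sequence, and both counts are binomial.

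The mean in (a) is
$$(|S|-f)w/n\le |B|+1-fw/n.$$
This is $O(w^2)$ and lies $\Omega(\ell w)$ below the stated limit. The mean in (b) is $fw/n=\Omega(\ell w)$. Since $w\ge\ell$, each condition fails with probability $e^{-\Omega(\ell^2)}$. A union bound over the blocks proves the claim.

Assume (a) and (b). Every done tile in $B$ has its target column in $B$, and $B$ holds at most $2w$ riders. By (a), it always has an available tile. Every run terminates, since a rider needs at most $n$ steps and every tile that is done causes another boarding.

Next we bound the number of waiting tiles. Round $j$ has at most $K_j=2n^2/b_j$ final riders. A block of width $w$ in round $j+1$ contains at most $4w$ of them. By (b) and induction on the round, each of them either boards or receives a partner during round $j+1$.

Consider a tile that is waiting after round $j$ and last rode in a round $i<j$. It has a partner that was read in round $i+1$. That partner is not done, since otherwise the tile would have boarded. Hence the partner is also waiting, and it last rode in a round later than $i$. Following partners therefore reaches a final rider of round $j$ in at most $j$ steps. No two tiles have the same partner, so at most $(j+1)K_j$ tiles are waiting.

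Including unread tiles, only $O(n^2\log n/b_j)$ tiles are not done at the start of round $j$. This also holds for $j=0$, since $b_0<2\ell$. A tile boards at most once per round, and a boarding takes $O(b_j)$ swaps. Boardings thus take $O(n^2\log n)$ swaps per round, and $O(n^2\log^2n)$ in all.

A rider changes lanes at most once per boarding, and every pointer cycle contains a lane change. There are therefore no more pointer cycles than boardings. All other steps on those cycles approach the target. This proves the first two bounds.

At the end, at most $f+(J+1)K_J=O(n\log n)$ tiles are not done, and each is within $n$ columns of its target. A done tile was in its target column and has since been moved only by boarding swaps. This proves the third bound. □

**Theorem 2.** *With high probability, a random instance has $h^*\le h+O(n^2\log^2n)$.*

**Proof.** The horizontal phase examines no target row. After it, the target rows are still independent and uniform. We can therefore run the same procedure with rows and columns interchanged, and Lemma 3 applies again. This vertical phase changes horizontal positions only through swaps and lane changes.

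The total distance to the targets is now $O(n^2\log^2n)$. By (1), so is the distance to the true goals, and cleanup finishes the plan.

The length of the two phases is the decrease in total distance to the targets, plus twice the number of steps away from targets. By (1) and Lemma 3, the whole plan has length $h+O(n^2\log^2n)$ and size $O(n^2\log^2n)$. For a solvable instance its size is even. Lemma 2, with $T=n^2$, completes the proof. □

Since $h^*=O(n^3)$ always, the mean optimal solution length exceeds $\frac23n^3$ by at least $\Omega(n^2)$ and at most $O(n^2\log^2n)$.

## 4. Arbitrary Instances

Turning the goal state through 180 degrees, and exchanging two adjacent tiles if parity requires it, gives a solvable state with $h=n^3-O(n)$. Sending every tile to the center and then to its goal also takes about $n^3$ steps, whatever the instance. We show that this can be done with little waste.

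### 4.1. A tree of roads

Move the blank home. Group the cells into aligned $4\times4$ squares, called *nodes*. Take a square array of nodes that excludes home and has odd side $M=n/4-O(1)$. The $O(n)$ tiles outside it are left for cleanup.

The central node is the *root*. Divide the remaining nodes, in pinwheel fashion, into four nearly square rectangles, each with a corner adjacent to the root. These are the level-0 *boxes*. Those corners are their *entrances*, and are the children of the root.

To subdivide a box, orient it with its entrance at the lower left. Its *roads* are its bottom row and eight evenly spaced columns rising from that row, the first at the left edge. Cut the slab to the right of each column into eight nearly equal boxes. Attach the lower left node of each to the road node on its left.

There are $4\cdot64^j$ boxes at level $j$, with sides $s_j\pm O(1)$, where $s_j=M/(2\cdot8^j)$. Stop at the first level with $s_j\le200$, and span each final box by any shortest-path tree from its entrance.

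The result is a spanning tree in which the depth of a node equals its grid distance, in nodes, from the root. Call a non-root node *plain* if it has exactly one child, lying opposite its parent. Every path from the root contains only $O(\log n)$ nodes that are not plain.

### 4.2. Shifts

The lower left $2\times2$ part of a node is its *hub*. Along a tree path of $r$ edges from the root, the hubs and the $2\times2$ squares between them form a corridor of width two with no spare cells. Its $8r+4$ cells form a simple cycle. A *shift* rotates this cycle counterclockwise. Across each edge of the path, one tile passes down the tree and one passes up.

A tile is *old* until it is sent down from the root, and *new* afterward. At that moment we assign it a node. The assignments must give 16 tiles to every non-root node. They must also be *orderly*: no tile is assigned to a node until all its proper descendants have been assigned their 16.

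**Lemma 4.** *For any orderly assignment rule, a plan of size $O(n^2\log n)$ and length at most $n^3+O(n^2\log n)$ brings each assigned tile to its node.*

**Proof.** Let $q_v$ be 16 times the number of nodes in the subtree of $v$. For each shift, the root selects one of its tiles, assigns it, and directs it to the appropriate child. The path of the shift is then determined as follows. When it reaches $v$ for the $i$th time and $4<i\le q_v-12$, node $v$ directs the $(i-4)$th new tile that it received toward that tile's assigned node. Otherwise the path ends at $v$. In either case $v$ sends an old tile to its parent.

New tiles keep their order along every branch. Since the assignments are orderly, $v$ forwards exactly the tiles assigned to its proper descendants, and keeps the last 16, which are its own. It has 12 old tiles after its first four visits, and gives these up in its last twelve. Thus it always has an old tile to send. The root always holds 16 old tiles.

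Before a shift, use $O(1)$ swaps at the last node of the path, and at each node on it that is not plain, to put the outgoing tiles at their exits. A plain node needs no such preparation while it is forwarding. After its fourth visit we arrange its four new tiles, in order, in its four downward lane cells. From then on, each shift passing through sends the correct new tile down and an old tile up.

There are at most $n^2$ shifts, and hence $O(n^2\log n)$ swaps. The edge above $v$ is used $q_v$ times. The depths of the nodes sum to at most $M^3/2\le n^3/128$, so the shifts have total length at most
$$8\sum_{v\ne\text{root}}q_v+4n^2=128\sum_v\operatorname{depth}(v)+4n^2\le n^3+4n^2.\qquad\square$$

### 4.3. Assigning the tiles

We cannot always assign a tile to the node containing its goal, because roads must be filled last. A tile that arrives too early takes the place of another, which is then displaced in turn. We control this cascade by spreading displaced tiles evenly. The resulting harmonic sum is familiar from online matching on trees [16].

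A tile given to a box is handled as follows, where *full* refers to assignments.

1. If its goal lies in a sub-box that is not full, give it to that sub-box.
2. Otherwise, if some sub-box is not full, call the tile a *stray*. Give it to a non-full sub-box that has received the fewest strays.
3. Once all sub-boxes are full, fill the road nodes, descendants first.

A final box simply fills its nodes, descendants first. The whole array is treated as a box with four sub-boxes and the root as its road. This rule is orderly.

**Theorem 3.** *Every solvable instance has $h^*\le n^3+O(n^2\log n)$.*

**Proof.** Call a tile given to a box $Q$ *foreign* to $Q$ if its goal lies outside $Q$. Let $F(Q)$ count these tiles, and let $R(Q)$ count the cells in the road nodes of $Q$. The foreign tiles of a sub-box are exactly the strays given to it.

Consider the assignment that fills a sub-box $Q'$, and suppose that $r$ sub-boxes were not full just before it. Each stray so far is foreign to $Q$, or has its goal on a road of $Q$, or has its goal in a sub-box $Q''$ that was filled earlier. For each such $Q''$ there are at most $F(Q'')$ strays of the last kind, and $Q''$ has itself absorbed exactly $F(Q'')$ strays.

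Hence the remaining $r$ sub-boxes hold at most $F(Q)+R(Q)$ strays in total. Their counts differ by at most one, so
$$F(Q')\le \frac{F(Q)+R(Q)}{r}+1.$$
Since $1+\frac12+\dots+\frac1{64}<5$, the sub-boxes of $Q$ receive at most $5F(Q)+5R(Q)+64$ foreign tiles.

Let $F_j$ be the total over all level-$j$ boxes. The whole array has $O(n)$ foreign tiles, so $F_0=O(n)$. A level-$j$ box has $R(Q)=O(s_j)$. Therefore
$$F_{j+1}s_{j+1}\le\tfrac58F_js_j+O(64^js_j^2)=\tfrac58F_js_j+O(n^2),$$
and $F_js_j=O(n^2)$ at every level.

A tile that is first foreign at level $j$ ends within distance $O(s_j)$ of its goal. One that is never foreign ends within $O(1)$. The tiles in the root or outside the array contribute $O(n^2)$. The Manhattan Distance after the plan of Lemma 4 is thus $O(n^2\log n)$. Cleanup and Lemma 2 complete the proof. □

## 5. Interleaving Planning and Execution

So far we have computed a plan and then executed it. The two activities can be overlapped without changing either bound.

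**Theorem 4.** *There are two algorithms that solve every solvable instance using constant time before each move, including the first. One is randomized and, on a random instance, makes $h+O(n^2\log^2n)$ moves with high probability. The other is deterministic and always makes at most $n^3+O(n^2\log n)$ moves.*

**Proof.** We first check that each plan can be generated in time proportional to the length of its rotations, plus an overhead $E$.

In Section 4, an assignment takes $O(\log n)$ time and a shift is traced in time proportional to its length. Thus $E=O(n^2\log n)$.

In Section 3, find cycles by following pointers until the path meets itself. Remove the cycle and resume from the remaining path, or from any lane cell if nothing remains. Only cells of the removed cycle acquire new riders, so the remaining path is still valid. It never has more than $2n$ cells. With lists of available and partnerless tiles for each block, all other work takes time $E=O(n^2\log^2n)$ with high probability. If a fill ever fails, continue with the plan of Section 4.

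Now divide the planning time into periods of $2^in^2$ machine steps, for $i=0,1,\dots$. Let batch $i$ consist of the operations produced in period $i$, holding one over when necessary to make the batch size even. There are $O(\log n)$ batches. Converting each separately by Lemma 2 adds $O(n^2\log n)$ moves in total.

Let $L_i$ be the length of batch $i$. Let $E_i$ be the overhead in period $i$, plus $O(n)$ for work carried across its end. Every complete period satisfies $2^in^2=O(L_i+E_i)$.

Executing batch $i$ takes at least $L_i$ moves. Follow it with $E_i$ pairs of idle moves, each sliding a tile out and back. Constant time for each of these moves suffices to generate and convert batch $i+1$, which takes time $O(2^{i+1}n^2)$. Batch 0 is prepared during $O(n^2)$ idle moves after the blank reaches home. The total number of idle moves is $O(E+n^2)$. □

On almost all instances, then, a real-time solution is within a factor $1+O(\log^2n/n)$ of optimal.

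## 6. Solution Quality versus Search Horizon

We now return to search that knows only the legal moves and the value of $h$. Fix a horizon $d$ and a strictly increasing function $\Phi$. From the current state, evaluate $g+\Phi(h)$ at every search node of depth $g$ with $1\le g\le d$. Make one move toward a node of least value, and repeat until the goal is reached.

This keeps the one-move commitment of minimin [1]. It differs in rescaling the heuristic and in allowing interior nodes to compete with frontier nodes. Unlike RTA\*, it stores nothing between moves. Its analysis rests on two ways of lowering $h$.

### 6.1. Short descents

**Lemma 5.** *From any solvable non-goal state, $O(n)$ moves lower $h$ by at least $\min(n,\sqrt h)/32$.*

**Proof.** We choose a state with the blank at home that differs from the current state by total displacement $O(n)$, within a connected set of $O(n)$ cells. Moving the blank home in the current state preserves both properties. Cleanup and Lemma 2 then reach the chosen state in $O(n)$ moves, up to a flip that changes $h$ by at most 2.

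Regard the blank as one more tile, and decompose the current state into permutation cycles. The *weight* of a cycle is the total distance of its members from their goals.

Suppose some cycle has weight above $20n$. Take consecutive members whose distances total between $10n$ and $12n$. Put them at their goals, put the one displaced member in the vacated cell, and move the blank home. The blank's share, the displaced member, and the return home each cost at most $2n$. Thus $h$ falls by at least $n$.

Otherwise let $k=\lceil\min(n,\sqrt h)\rceil$. Divide the board into at most $4k$ regions of side $O(n/\sqrt k)$, and represent each nontrivial cycle by one of its cells. Since $h\ge k^2/4$, some region represents weight at least $k/16$. Select cycles from it until this weight is reached. There are at most $k$ of them, of total weight $O(n)$. Their representatives can be connected by $O(n)$ cells, by joining them to a comb of $\lceil\sqrt k\rceil$ evenly spaced lines in the region.

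Add the cycle containing the blank and three further nontrivial cycles, or as many as remain. Put all selected cycles right. If none is left, we have reached the goal, and by parity there is no flip. Otherwise, since the blank accounts for at most half the weight of its cycle, $h$ falls by at least $(k/16+6)/2-2\ge k/32$. □

### 6.2. Efficient descents

**Lemma 6.** *There is a constant $C_0\ge2$ with the following property. If $d\le n^{5/2}$ and a solvable state has $h>C_0n^5/d$, then some sequence of at most $d$ moves lowers $h$ by an amount $\Delta>0$ and has length at most $(1+O(\varepsilon))\Delta$, where $\varepsilon=\sqrt{n^5/(dh)}$.*

**Proof.** Taking $C_0$ large makes $\varepsilon$ as small as we need. The hypotheses give $h>d>C_0n^2/2$. Put $t=\lceil dn^2/(2h)\rceil$ and $b=\lceil\sqrt{nh/d}\rceil$. Then $b$ is at least $\sqrt n$ and at most a small fraction of $n$, and
$$bt+n^3/b+d/b+n^2=O(\varepsilon d).\tag{2}$$

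Move the blank home. List one cell of each permutation cycle in the order of a snake path through the board, and exchange the tiles of consecutive listed cells. This takes $O(n^2)$ swaps and leaves a single cycle of weight at least $h/2$. By averaging, it has a stretch of at most $t$ consecutive tiles whose distances total between $d/4$ and $d/4+2n$.

Lay out a grid of two-lane streets at spacing $\Theta(b)$, avoiding home and the spare cells. Traffic keeps to the right and turns only at the $2\times2$ intersections. The streets end at the outermost intersections and have $K=O(n^2/b)$ cells. From any street cell, a tile has a route to the street cell nearest its goal with only $O(b)$ bad steps.

Discard from the stretch the tiles whose cell or goal lies on a street. By discarding $O(K)$ more, divide the rest into $O(K)$ chains, each of total distance at most $d/(16K)+2n$. In a chain, the goal of each tile is the cell of the next. Different chains share no cells or goals.

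Give each street cell a chain, and exchange its tile with the first tile of that chain. Every street cell now holds a rider pointing along its route. Rotate pointer cycles as in Section 3.3. When a rider completes its route, exchange it into its goal with $O(b)$ swaps. This brings the next tile of the chain onto the street. When a chain ends, give that street cell an unused chain. Stop when an unused chain is needed and none remains.

At most $K$ chains are then unfinished. Since $nK=O(\varepsilon d)$, the finished chains account for distance at least $d/8$. The swaps and bad steps number $O(bt+nK+n^2)$. Every pointer cycle passes through an intersection, and riders make $O(t+d/b)$ steps from intersections, so there are at most that many rotations.

By (2), the decrease $\Delta$ lies between $d/8-O(\varepsilon d)$ and $d/4+O(\varepsilon d)$. Lemma 2 executes the plan in $\Delta+O(\varepsilon d)$ moves. For small $\varepsilon$, this is at most $d$ and is $(1+O(\varepsilon))\Delta$. □

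### 6.3. The required horizon

The last step is the standard descent argument of receding-horizon control [17].

**Theorem 5.** *There are constants $A$ and $C$ such that the lookahead algorithm above has the following properties, however ties are broken.*

*(a) If $d\le2n-6$, then for every strictly increasing $\Phi$ there is a solvable instance that it never solves.*

*(b) If $Cn\le d\le n^{5/2}$ and $\Phi(h)=h+A\sqrt{\lambda h}$, where $\lambda=\min(n^3,n^5/d)$, then it solves every solvable instance in at most $\Phi(h)$ moves.*

**Proof.** For (a), start from the goal state with three tiles permuted cyclically in the $2\times2$ corner opposite home. The blank cannot disturb them in $d+1$ moves, so every other state within that range has larger $h$. After any first move, undoing it gives the least depth and the uniquely least $h$. The algorithm therefore returns to the initial state forever.

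For (b), we claim that every solvable non-goal state has a nonempty sequence of at most $d$ moves that lowers $\Phi(h)$ by at least its length. Since $\Phi$ is concave, lowering $h$ by $\Delta$ lowers $\Phi$ by at least
$$\Delta\left(1+\tfrac A2\sqrt{\lambda/h}\right).$$

If $h\le C_0\lambda$, use Lemma 5. As $\lambda\ge n^2$, it lowers $\Phi$ by at least $An/(64\sqrt{C_0})$ in $O(n)$ moves. If $h>C_0\lambda$, then $\lambda=n^5/d$, and Lemma 6 applies with $\varepsilon=\sqrt{\lambda/h}$. In both cases the claim follows for large enough $A$ and $C$.

Let $V(s)\ge1$ be the least value found by the search from state $s$. The claim says that $V(s)\le\Phi(h(s))$. Suppose the algorithm moves to a non-goal state $s'$. If the selected sequence had at least two moves, its remainder shows that $V(s')\le V(s)-1$. If it had one move, then $V(s')\le\Phi(h(s'))=V(s)-1$. Thus $V$ falls by at least one per move, and the goal is reached within $\Phi(h)$ moves. □

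A random instance has $h=\Theta(n^3)$ with high probability. On such an instance, horizon $Cn$ gives a solution within a constant factor of optimal, in total time $2^{O(n)}$. For $n^2\le d\le n^{5/2}$ the factor is $1+O(n/\sqrt d)$. The proof shows that larger horizons keep the guarantee for $d=n^{5/2}$ if they use the same $\Phi$.

## 7. Conclusions

On random sliding-tile puzzles, Manhattan Distance is typically in error by at least a constant and at most $O(\log^2n)$ moves per tile, although a typical tile must travel a distance of order $n$. A solver with constant time per move attains the upper bound. Another attains the worst-case optimal solution length to within $O(\log n)$ moves per tile. Lookahead with a rescaled Manhattan Distance becomes complete at a horizon proportional to the side of the board, and is asymptotically optimal on almost all instances once the horizon grows faster than the area.

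The results are asymptotic, and their constants are too large to say anything about the Fifteen or Twenty-four Puzzles. We have not determined whether the logarithmic factors in Theorems 2 and 3 are necessary, or whether a horizon below $n^2$ can give asymptotically optimal solutions. The solution length of unmodified RTA\* on random instances is also not settled here.

## REFERENCES

1. R.E. Korf, Real-time heuristic search, *Artificial Intelligence* **42** (1990) 189–211.
2. W.W. Johnson and W.E. Story, Notes on the "15" puzzle, *Amer. J. Math.* **2** (1879) 397–404.
3. D. Ratner and M. Warmuth, The $(n^2-1)$-puzzle and related relocation problems, *J. Symbolic Comput.* **10** (1990) 111–137.
4. E.D. Demaine and M. Rudoy, A simple proof that the $(n^2-1)$-puzzle is hard, *Theoret. Comput. Sci.* **732** (2018) 80–84.
5. I. Parberry, A real-time algorithm for the $(n^2-1)$-puzzle, *Inform. Process. Lett.* **56** (1995) 23–28.
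6. K. Utsunomiya and Y. Asahiro, Improvement of the greedy algorithm for $(n^2-1)$-puzzle, *Int. J. Innovative Computing and Applications* **8** (3) (2017).
7. I. Parberry, Solving the $(n^2-1)$-puzzle with $\frac83n^3$ expected moves, *Algorithms* **8** (2015) 459–465.
8. Z. Zhong, Additive approximation algorithms for sliding puzzle, in: *Proceedings IJTCS-FAW* (2023).
9. L. Finkelstein and S. Markovitch, A selective macro-learning algorithm and its application to the $N\times N$ sliding-tile puzzle, *J. Artificial Intelligence Res.* **8** (1998) 223–263.
10. C. McDiarmid, Concentration, in: *Probabilistic Methods for Algorithmic Discrete Mathematics* (Springer, Berlin, 1998) 195–248.
11. C. McDiarmid, On the method of bounded differences, in: *Surveys in Combinatorics* (Cambridge University Press, 1989) 148–188.
12. D. Kornhauser, G. Miller and P. Spirakis, Coordinating pebble motion on graphs, the diameter of permutation groups, and applications, in: *Proceedings FOCS* (1984) 241–250.
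13. D.B. Wilson, Generating random spanning trees more quickly than the cover time, in: *Proceedings STOC* (1996) 296–303.
14. O. Hansson, A. Mayer and M. Yung, Criticizing solutions to relaxed models yields powerful admissible heuristics, *Inform. Sci.* **63** (1992) 207–227.
15. M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, *Combinatorica* **4** (1984) 259–264.
16. A. Meyerson, A. Nanavati and L. Poplawski, Randomized online algorithms for minimum metric bipartite matching, in: *Proceedings SODA* (2006) 954–959.
17. D.Q. Mayne, J.B. Rawlings, C.V. Rao and P.O.M. Scokaert, Constrained model predictive control: Stability and optimality, *Automatica* **36** (2000) 789–814.
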